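# Generalized Fences Are Futile: Bad Examples for Linear Ordering in Every Graph of Large Average Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fence and Möbius ladder constraints for the linear ordering problem are the clique and odd-cycle cases of a single family, which has a constraint for every weighted graph. We show that this family, with repeated vertices allowed, defeats the usual high-girth gap examples when they are built on good expanders: their gap falls to at most $7/4+o(1)$. Nevertheless, the worst-case integrality gap remains 2 when the whole family is added, together with all valid constraints on $k$ vertices for any fixed $k$. We then determine where this happens. If weights may be placed freely on the arcs of an oriented graph, the gap is close to 2 if and only if no single random ordering makes every arc forward with probability noticeably above $1/2$. In particular, every graph of large average degree can be oriented and weighted to give a gap close to 2. The same characterization holds for every relaxation that has worst-case gap 2 and is preserved by blowing up vertices.

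## 1 Introduction

In the *linear ordering* problem we are given nonnegative weights on the arcs of a directed graph, and we seek an ordering of the vertices in which the forward arcs have maximum weight. A random ordering collects half the total weight. Hence no sensible relaxation has integrality gap above 2, and a relaxation with gap 2 is, in the worst case, no more informative than the total weight.

Newman and Vempala [19] showed that the standard linear program has gap 2, and that the gap survives the *fence* constraints of Grötschel, Jünger and Reinelt [12]. With all their *Möbius ladder* constraints the gap is at least $33/17$. Their bad example is a random orientation of a graph of large girth. Charikar, Makarychev and Makarychev [5] later obtained a gap of $2-\epsilon$ against all valid constraints on $n^{\delta}$ vertices, where $\delta=\delta(\epsilon)>0$. Guruswami, Manokaran and Raghavendra [13] proved that beating the factor 2 is Unique Games hard.

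The argument of [19] involves two choices, the constraints and the graph. We ask whether the outcome depends on either.

The two families of constraints have a common form. A fence expresses that a stable set meets a clique at most once, and a ladder is the corresponding statement for an odd cycle. Koppen [14] found such a constraint for every graph, and weighted versions appear in [6, 7, 10, 16, 23]. We call them *generalized fences*. They include a great many facets, and the results above do not apply to them: their supports are arbitrarily large, and even their right-hand sides are NP-hard to compute. Are they all futile?

In Section 3 we show that they are, although a new example is needed. When vertices may be repeated, generalized fences detect expansion, and on orientations of good expanders of large girth they reduce the gap from $2-o(1)$ to at most $7/4+o(1)$ (Theorem 1). The gap nevertheless remains 2 with all generalized fences and all valid constraints on a fixed number of vertices (Theorem 2). The proof constructs a random tournament that agrees with almost every arc of a bad example, although each given triple is almost surely transitive. The underlying graph is the homology cover that Arzhantseva, Guentner and Špakula [2] and Ostrovskii [20] used for metric embeddings. We round off small errors by mixing with a uniform solution, as in Raghavendra and Steurer [21].

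Our second question is which graphs can carry a bad example. Say that an oriented graph $D$ has *margin* $\mu$ if the best random ordering makes each arc forward with probability at least $(1+\mu)/2$. This is the majority margin studied in voting theory [1]. That random ordering ignores the weights, and it bounds the gap on $D$ by $2-\mu$.

In Section 4 we show that this is the only obstruction. Every bipartite gap instance on $h$ vertices can be transferred into *every* oriented graph of margin $\mu$, with a loss of $O(h^2\sqrt{\mu\ln(2/\mu)})$ in the gap, provided its fractional solution survives blowing up vertices (Theorem 3). So the relaxations above stay bounded away from 2 on a class of oriented graphs only if an ordering that never looks at the weights does too. For the standard linear program and small $\mu$ we obtain
$$2-O\!\left(\frac{\ln\ln(1/\mu)}{\ln(1/\mu)}\right)\le \operatorname{gap}(D)\le 2-\mu ,$$
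and both ends are nearly attained (Theorem 4).

For undirected graphs, the gap tends to 2 exactly when the maximum average degree tends to infinity (Corollary 1). To deduce this from the example of [19], one would need a subgraph of large girth and large degree in every graph of large degree, as conjectured by Thomassen [24]. Our proof needs no such subgraph. It uses a random labelling, in the spirit of sparse incomparability [18] and of subsampling for dense instances [3], and a reduction to lopsided bipartite graphs like that of Kühn and Osthus [15].

## 2 Relaxations, Gain and Margin

A *point* on a finite set $V$ is a matrix $x\in[0,1]^{V\times V}$ with $x_{uu}=0$ and $x_{uv}+x_{vu}=1$ for $u\ne v$. The integral points are the tournaments. Those with no directed triangle are the orderings, and $P(V)$ is their convex hull. We write $\mathbf{\frac12}$ for the point whose off-diagonal entries are all $\frac12$.

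A *relaxation* $R$ assigns to each $V$ a compact set of points $R(V)\supseteq P(V)$. The standard relaxation, called $LP_2$ in [19], imposes $x_{uv}+x_{vz}+x_{zu}\le2$ on all triples. For weights $w\ge0$ with zero diagonal, $R(w)$ and $OPT(w)$ are the maxima of $w\cdot x$ over $R(V)$ and $P(V)$.

An *oriented graph* is a digraph with at least one arc and no loops or 2-cycles. For such a graph $D$, let $\operatorname{gap}_R(D)$ be the supremum of $R(w)/OPT(w)$ over nonzero weights on the arcs of $D$. The *worst-case gap* of $R$ is the supremum over all $D$. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.1 Generalized Fences

Let $(u_i,v_i)$, $i\in I$, be finitely many pairs with $u_i\ne v_i$. Let $\alpha_i\ge0$ and $\beta_{ij}\ge0$ for $i,j\in I$. The *generalized fence constraint* is
$$\sum_{i}\alpha_i x_{u_iv_i}-\sum_{i,j}\beta_{ij}\,(x_{u_iv_j}+x_{u_jv_i})\ \le\ \max_{S\subseteq I}\Big(\sum_{i\in S}\alpha_i-\sum_{i,j\in S}\beta_{ij}\Big).\tag{1}$$
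To see that it is valid, note that every ordering satisfies
$$x_{u_iv_i}\,x_{u_jv_j}\le x_{u_iv_j}+x_{u_jv_i},\tag{2}$$
since otherwise $v_j\le u_i<v_i\le u_j<v_j$. Now take $S=\{i:x_{u_iv_i}=1\}$.

Suppose that all $2|I|$ vertices are distinct, that $\alpha_i=1$, and that $\beta$ marks each edge of a graph on $I$ once. Then (1) is Koppen's constraint, and its right-hand side is the stability number. After substituting $x_{uv}=1-x_{vu}$, the complete graph gives the fence constraint and the odd cycle gives the ladder constraint of [19]. Other coefficients give the constraints of [6, 7, 16, 23] and the weighted fences of [10]. We also allow different pairs to share vertices, as Gilboa [11] did for fences.

For $k\ge3$, let $F_k$ be the relaxation given by all constraints (1) and all valid constraints on at most $k$ vertices. It is at least as strong as $LP_2$.

### 2.2 Gain and Margin

For a skew-symmetric matrix $B$, let $\|B\|$ be the maximum over orderings of $\sum_{u\text{ before }v}B_{uv}$. Reversing an ordering changes the sign of this sum, so $\|\cdot\|$ is a seminorm. Breaking ties at random shows that for any positions $p:V\to\mathbb R$,
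$$\Big|\sum_{u,v:\ p_u<p_v}B_{uv}\Big|\le\|B\|.\tag{3}$$

If $w$ has total weight $W$, its *gain* is $\gamma(w)=\|w-w^T\|/W$. Thus $OPT(w)=(1+\gamma(w))W/2$. The *margin* $\mu(D)$ is the least gain of a nonzero weighting of $D$. By the minimax theorem this agrees with the definition in the introduction. Since $R(w)\le W$, every relaxation satisfies
$$\operatorname{gap}_R(D)\le\frac{2}{1+\mu(D)}\le2-\mu(D).\tag{4}$$

The next two lemmas collect standard arguments (compare [4] and [19, Lemma 2]). We write $|B_u|$ for the Euclidean length of row $u$.

**Lemma 1.** *Let $B$ be skew-symmetric and let $X,Y\subseteq V$.*

*(a) If $X$ and $Y$ are disjoint, and $B[X,Y]$ keeps only the entries between $X$ and $Y$, then $\|B[X,Y]\|\le2\|B\|$.*

*(b) $\big|\sum_{u\in X,v\in Y}B_{uv}\big|\le\|B\|$.*

*(c) $\sum_u|B_u|\le6\|B\|$.*

*Proof.* Given a partition of $V$, let $B'$ keep only the entries inside its parts. Take an optimal ordering for $B'$, and list the parts in random order, each in its induced order. The expected value for $B$ is $\|B'\|$, so $\|B'\|\le\|B\|$.

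The matrix in (a) is a difference of two such matrices. For (b), keep only the entries inside $X\cup Y$, and apply (3) with positions $0,1,2$ on $X\setminus Y$, $X\cap Y$, $Y\setminus X$.

By (b), $f^TBg\le4\|B\|$ for all sign vectors $f,g$. Choose $g$ at random and let $f$ be the sign of $Bg$. Khintchine's inequality gives $\sum_u|B_u|/\sqrt2\le4\|B\|$, which proves (c). □

**Lemma 2.** *A graph has at most $\prod_v(1+\deg v)$ acyclic orientations. A graph of average degree $d>0$ has an orientation whose unit weights have gain at most $3\sqrt{\ln(d+1)/d}$.*

*Proof.* Two different orientations with the same out-degrees differ on a directed cycle. So an acyclic orientation is determined by its out-degrees. On $n$ vertices there are therefore at most $(d+1)^n$ of them.

Orient the $dn/2$ edges at random. By Hoeffding's inequality, a fixed acyclic orientation agrees with more than a $(1+\gamma)/2$ fraction of them with probability at most $e^{-\gamma^2dn/4}$. A union bound finishes the proof. □

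We also use the theorem of Erdős and Sachs [8]: for $d,g\ge3$ there is a $d$-regular graph of girth at least $g$ on at most $4d^g$ vertices. On any orientation of such a graph, $LP_2(w)\ge(1-1/g)W$ for all weights [19, Sections 2.2 and 2.3].

## 3 The Relaxation with All Fences

We first show that large girth is not enough to fool the constraints (1). We then describe a graph that does fool them.

### 3.1 Expanders Are Not Bad Examples

**Theorem 1.** *Let $G$ be a $d$-regular graph on $n$ vertices whose adjacency eigenvalues, apart from the largest, are at most $\lambda d$ in absolute value. Let $w$ be the unit weights on an orientation of $G$, with total weight $W$ and gain $\gamma$. Every point satisfying all constraints (1), with repeated vertices allowed, has*
$$w\cdot x\le\Big(\frac78+\frac\lambda8+\frac\gamma2+\frac1{4n}\Big)W .$$

*Proof.* Put $M=2w/d=A+B$, where $A=(w+w^T)/d$ and $B=(w-w^T)/d$. The entries of $M$ sum to $n$, as do those of $A$, and $\|B\|=\gamma n/2$. Let $\delta=1-w\cdot x/W$.

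Apply (1) with $I$ the set of all ordered pairs of distinct vertices, and with
$$\alpha_{(u,v)}=n^{-2},\qquad\beta_{(u,v),(u',v')}=n^{-2}M_{v'u}M_{vu'} .$$
Since $\sum M_{v'u}x_{uv'}=\delta n$, the left-hand side is at least $\frac12-\frac1{2n}-2\delta$.

For the right-hand side, let $S\subseteq I$ have indicator matrix $f$ and density $s=|S|/n^2$. Its penalty is
$$n^{-2}\sum_{u,v,u',v'} M_{v'u}M_{vu'}f_{uv}f_{u'v'} .$$
Replace the two copies of $M$ by $A$, one at a time. By Lemma 1(b), each replacement changes the penalty by at most $n^{-2}\cdot n\cdot\|B\|=\gamma/2$. The result is $n^{-2}\langle f,(A\otimes A)f^T\rangle$.

The operator $A\otimes A$ fixes the constants and has norm at most $\lambda$ on their orthogonal complement. So this last quantity is at least $s^2-\lambda s(1-s)$. The right-hand side of (1) is therefore at most
$$\max_s\,(1+\lambda)s(1-s)+\gamma=\frac{1+\lambda}4+\gamma .$$
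Comparing the two sides gives $\delta\ge\frac{1-\lambda}8-\frac\gamma2-\frac1{4n}$. □

Take non-bipartite Ramanujan graphs [17] whose degree and girth tend to infinity, and orient them by Lemma 2. On these instances $LP_2(w)/OPT(w)$ tends to 2, while $F_3(w)/OPT(w)\le 7/4+o(1)$.

### 3.2 A New Bad Example

Call a random tournament *$\eta$-transitive* if each given triple forms a directed triangle with probability at most $\eta$.

**Lemma 3.** *For all $\epsilon,\eta>0$ there is a bipartite oriented graph $H$ whose unit weights have gain at most $\epsilon$, and an $\eta$-transitive random tournament on $V(H)$ that contains each arc of $H$ with probability at least $1-\epsilon$.*

*Proof.* Let $K=1/\epsilon$, and choose an integer $L\ge2$ with $K/\ln L\le\eta$. Choose $d\ge 3$ so that the gain in Lemma 2 is at most $\epsilon$. Let $X$ be a $d$-regular graph of girth at least $3L$, and fix a vertex $v_0$ of $X$.

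*The graph.* A vertex of $H$ is a set $s\subseteq E(X)$ whose odd-degree vertices form the set $\{v_0\}\triangle\{v\}$ for some vertex $v=v(s)$. Join $s$ to $s\triangle\{e\}$ for each edge $e$ at $v(s)$. This graph is $d$-regular, and it is bipartite by the parity of $|s|$. Orient it by Lemma 2.

Put $\rho(s,t)=|s\triangle t|$. If $0<\rho(s,t)<L$, then $s\triangle t$ is a forest whose odd-degree vertices are $v(s)$ and $v(t)$. It is thus a path between them. Toggling its edges in order gives a path from $s$ to $t$ in $H$. Let $\tau(s,t)$ be the number of arcs that this path traverses forward, minus the number it traverses backward. If $\rho(s,t)\ge L$, put $\tau(s,t)=0$. Then $\tau$ is skew-symmetric and $|\tau|\le\rho$.

If three distinct vertices $s,t,r$ are at pairwise $\rho$-distance less than $L$, then
$$\tau(s,t)+\tau(t,r)+\tau(r,s)=0.\tag{5}$$
Indeed, the three paths in $X$ have fewer than $3L$ edges in all, so their union is a tree. Send each vertex $z$ of this tree to $s\triangle(\text{the tree path from }v(s)\text{ to }z)$. This maps the three paths onto the three paths in $H$. A closed walk in a tree crosses each edge equally often in the two directions, which proves (5).

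*The tournament.* Let $\xi_e$, $e\in E(X)$, be independent standard Cauchy variables, and put $\phi(s)=\sum_{e\in s}\xi_e$. Then $\phi(t)-\phi(s)$ is Cauchy with scale $\rho(s,t)$, so its density is at most $1/(\pi\rho(s,t))$. Define
$$\theta(\rho)=\max\Big\{0,\,1-\frac{\ln\rho}{\ln L}\Big\},\qquad Z(s,t)=\phi(t)-\phi(s)+K\,\theta(\rho(s,t))\,\tau(s,t).$$
The matrix $Z$ is skew-symmetric, and almost surely nonzero off the diagonal. Direct the pair from $s$ to $t$ when $Z(s,t)>0$.

On an arc of $H$ we have $Z=K\pm\xi_e$. This is negative with probability at most $1/(\pi K)\le\epsilon$.

Now go around a triple. Write $Z_i,\rho_i,\tau_i$ for the values on its three sides, numbered so that $\rho_1$ is largest. The terms in $\phi$ cancel, so $\Delta=Z_1+Z_2+Z_3$ is not random. We claim that
$$\Delta=K\sum_{i=2,3}\big(\theta(\rho_i)-\theta(\rho_1)\big)\tau_i .$$
This follows from (5) if $\rho_1<L$, and from $\theta(\rho_1)=0$ otherwise. Since $\rho\ln(\rho_1/\rho)\le\rho_1/e$ for all $\rho>0$,
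$$|\Delta|\le\frac K{\ln L}\sum_{i=2,3}\rho_i\ln\frac{\rho_1}{\rho_i}\le\frac{2K\rho_1}{e\ln L}.$$

If the triple is a directed triangle, the three $Z_i$ have the same sign, so $Z_1$ lies between $0$ and $\Delta$. This has probability at most $|\Delta|/(\pi\rho_1)\le K/\ln L\le\eta$. □

### 3.3 Checking the Constraints

**Lemma 4.** *Let $k\ge3$, $0<\epsilon<1$ and $\eta\le\epsilon/k^5$. If $T$ is an $\eta$-transitive random tournament on $V$, then $x=(1-\epsilon)\,\mathbb E T+\epsilon\cdot\mathbf{\frac12}$ belongs to $F_k(V)$.*

*Proof.* Let $T'$ equal $T$ with probability $1-\epsilon$, and a uniformly random ordering otherwise. Then $x=\mathbb ET'$.

*Generalized fences.* For pairs $(u,v)$ and $(u',v')$, each consisting of distinct vertices, put
$$\Phi(T)=T_{uv'}+T_{u'v}-T_{uv}T_{u'v'} .$$
We claim that $\mathbb E\,\Phi(T')\ge0$. If $(u',v')=(v,u)$, then $\Phi$ vanishes identically, so assume otherwise.

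Under a uniform ordering, $\Phi$ has mean $\frac12$ if the two pairs are equal. If they differ, one of its first two terms has mean $\frac12$ and the product has mean at most $\frac13$. So the mean is always at least $\frac16$.

By (2), $\Phi(T)\ge0$ unless these vertices, at most four in number, contain a directed triangle of $T$. Also $\Phi\ge-1$ always. Hence $\mathbb E\,\Phi(T')\ge\epsilon/6-4\eta\ge0$.

By the claim, the left-hand side of (1) at $x$ is at most
$$\mathbb E\Big[\sum_i\alpha_iT'_{u_iv_i}-\sum_{i,j}\beta_{ij}T'_{u_iv_i}T'_{u_jv_j}\Big].$$
The expression in brackets is at most the right-hand side of (1), as we see by taking $S=\{i:T'_{u_iv_i}=1\}$.

*Constraints on $k$ vertices.* Let $|U|\le k$. The polytope $P(U)$ contains each point that differs from $\mathbf{\frac12}$ only by setting one $x_{uv}$ to 1: glue $u$ directly before $v$ and order at random. So it contains every point $z$ with $\sum_{\{u,v\}}|2z_{uv}-1|\le1$.

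The probability $p$ that $T$ is not transitive on $U$ is at most $k^3\eta$. On $U$ we can write $\mathbb ET=(1-p)y+py'$, with $y\in P(U)$ and $y'$ a point. Then $x$ is a convex combination of $y$ and $\mathbf{\frac12}+t(y'-\mathbf{\frac12})$, where
$$t=\frac{(1-\epsilon)p}{(1-\epsilon)p+\epsilon}\le\frac p\epsilon\le\frac1{k^2}.$$
Both points lie in $P(U)$. □

**Theorem 2.** *For every fixed $k\ge 3$, the worst-case integrality gap of $F_k$ is 2.*

*Proof.* Apply Lemma 3 with $\eta=\epsilon/k^5$, and then Lemma 4. The resulting point has value at least $(1-\epsilon)^2$ on every arc of $H$. No ordering makes more than a $(1+\epsilon)/2$ fraction of these arcs forward. □

The same instances show that $F_k$ has unbounded gap for minimizing the weight of the backward arcs.

## 4 Bad Examples Inside a Given Graph

Call a point $y$ on $V'$ *liftable* for $R$ if, for every set $V$ and every map $\ell:V\to V'$, some $x\in R(V)$ has $x_{uv}=y_{\ell(u)\ell(v)}$ whenever $\ell(u)\ne\ell(v)$. Call $R$ *stable* if all its points are liftable. This is what we mean by being preserved under blowing up vertices.

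The relaxation $LP_2$ is stable: order the vertices with equal labels in any fixed way. This substitution replaces each variable by a variable or a constant, and each constraint by a constraint or a triviality. Hence every level of the Sherali–Adams or Lasserre hierarchy over $LP_2$ is stable too.

**Theorem 3.** *Let $q$ be nonzero weights on a bipartite digraph $H$ with $h$ vertices, and let $y$ be a point on $V(H)$ that is liftable for $R$. Every oriented graph $D$ of margin $\mu$ satisfies*
$$\operatorname{gap}_R(D)\ \ge\ \frac{q\cdot y}{OPT(q)}-O\Big(h^2\sqrt{\mu\ln(2/\mu)}\Big).$$

### 4.1 Transferring an Example

Scale $q$ to have total weight 1, and put $Q=q-q^T$. Let $w$ be weights on $D$ with total 1 and gain $\mu$. Put $A=w+w^T$ and $B=w-w^T$. As $D$ has no 2-cycles, $A$ and $B$ have the same entries up to sign. Lemma 1(c) therefore gives $\mu>0$ and
$$\sum_u|A_u|\le6\mu.\tag{6}$$

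Give each vertex $u$ of $D$ an independent uniform label $\ell(u)\in V(H)$. The new weights are
$$w^\ell_{uv}=h^2\,w_{uv}\,q_{\ell(u)\ell(v)} .$$
The fractional solution carries over at once. The difficulty is to show that no ordering of $D$, chosen after the labels are seen, does better than the orderings of $H$.

For a symmetric matrix $C\ge0$ on $V(D)$ with zero diagonal, define
$$C^\ell_{uv}=\tfrac{h^2}2\,C_{uv}\,Q_{\ell(u)\ell(v)},\qquad N(C)=\mathbb E_\ell\|C^\ell\| .$$
The function $N$ is convex. We bound it first on lopsided matrices, and then write $A$ as an average of these.

**Lemma 5.** *Partition the vertices into $U$ and $S$, and suppose that all nonzero entries of $C$ lie between $U$ and $S$. For $u\in U$ put $c_u=\sum_vC_{uv}$. Partition $U$ into classes $U_r$. Let $M_r$ be the number of ways in which an ordering of $S$ can simultaneously order the neighborhoods of the vertices in $U_r$. Then*
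$$N(C)\le\|Q\|\sum_{u\in U}c_u+\sqrt h\sum_{u\in U}|C_u|+h^2\sum_r\Big(\ln M_r\sum_{u\in U_r}c_u^2\Big)^{1/2}.$$

*Proof.* Fix the labels on $S$. Let $\sigma$ be an ordering of $S$, with $v$ in position $\sigma_v\in\mathbb Z$. If $u\in U$ has label $i$, then inserting $u$ in the best place earns
$$f_u(\sigma,i)=\max_{a\notin\mathbb Z}\ \frac{h^2}2\sum_{v\in S}C_{uv}\,Q_{i\ell(v)}\operatorname{sgn}(\sigma_v-a).$$
The first and last places have opposite values, so $0\le f_u\le h^2c_u/2$. There are no entries inside $U$ or inside $S$, so
$$\|C^\ell\|=\max_\sigma\sum_uf_u(\sigma,\ell(u)).$$
Let $\bar f_u(\sigma)$ be the average of $f_u(\sigma,i)$ over the labels $i$.

*The averages.* Let $a_i$ be the best place for label $i$. Let $c_u(j)$ be the weight from $u$ to the vertices with label $j$. Let $z_j$ be the position of one such vertex $v$, drawn in proportion to $C_{uv}$; choose $z_j$ arbitrarily if $c_u(j)=0$. Then
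$$\bar f_u(\sigma)=\frac h2\sum_{i,j}Q_{ij}\,c_u(j)\,\mathbb E\operatorname{sgn}(z_j-a_i).$$

Suppose first that we replace each $c_u(j)$ by $c_u/h$. Split the sum according to the side of $H$ that contains $i$. In each half, one side of $H$ has positions $a$ and the other has positions $z$. By (3), each half of $\sum Q_{ij}\operatorname{sgn}(z_j-a_i)$ is at most $\|Q\|$. The expression is then at most $c_u\|Q\|$. Allowing for the replacement,
$$\bar f_u(\sigma)\le c_u\|Q\|+\frac h2\sum_{i,j}|Q_{ij}|\,\Big|c_u(j)-\frac{c_u}h\Big| .$$

This bound does not depend on $\sigma$. Over the labels on $S$, the variable $c_u(j)$ has mean $c_u/h$ and variance at most $|C_u|^2/h$. Since $\sum_{i,j}|Q_{ij}|\le2$, the last term has expectation at most $\sqrt h\,|C_u|$.

*The fluctuations.* For fixed $\sigma$, consider
$$\sum_{u\in U_r}\big(f_u(\sigma,\ell(u))-\bar f_u(\sigma)\big).$$
Its terms are independent and centered, and term $u$ ranges over an interval of length at most $h^2c_u/2$. As $\sigma$ varies we obtain at most $M_r$ different random variables. By Hoeffding's lemma and the usual bound for a maximum of sub-Gaussian variables, their expected maximum is at most $h^2(\ln M_r\sum_{u\in U_r}c_u^2)^{1/2}$.

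Summing over $r$ and adding the averages proves the lemma. □

**Lemma 6.** $N(A)\le\|Q\|+O\big(h^2\sqrt{\mu\ln(2/\mu)}\big)$.

*Proof.* Put $W_u=\sum_vA_{uv}$, so that $\sum_uW_u=2$, and discard the vertices with $W_u=0$. Let each pair be *owned* by its end with smaller $W$, breaking ties arbitrarily. Set $p=\mu/2\le\frac12$ and $m=\lceil1/p\rceil$.

Place each vertex in $S$ independently with probability $p$, and in $U$ otherwise. Define
$$A'_{uv}=\begin{cases}A_{uv}/(p(1-p))&\text{if }u\in U,\ v\in S\text{ and }u\text{ owns }\{u,v\},\\0&\text{otherwise,}\end{cases}\qquad c_u=\sum_vA'_{uv}.$$
Each $u$ with $c_u>0$ now draws $m$ vertices independently, choosing $v$ with probability $A'_{uv}/c_u$. Each draw adds $c_u/m$ to $C_{uv}$ and to $C_{vu}$, starting from $C=0$.

Then $\mathbb EC=A$, and so $N(A)\le\mathbb E\,N(C)$. We apply Lemma 5 with the classes $U_r=\{u\in U:2^r\le W_u<2^{r+1}\}$, $r\in\mathbb Z$, and bound the expectations of its three terms.

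*First term.* We have $\mathbb E\sum_uc_u=1$, so this term contributes $\|Q\|$.

*Second term.* Given $S$, the expectation of $|C_u|^2$ for $u\in U$ is at most $c_u^2/m+|A'_u|^2$. Also $\mathbb E|A'_u|^2\le2|A_u|^2/p$. By Jensen's inequality and (6),
$$\mathbb E\sum_{u\in U}|C_u|\le\frac1{\sqrt m}+\sqrt{\frac2p}\sum_u|A_u|=O(\sqrt\mu).$$

*Third term.* By the Cauchy–Schwarz inequality, its expectation is at most $h^2\sqrt{E_1E_2}$, where
$$E_1=\mathbb E\sum_r2^{-r}\sum_{u\in U_r}c_u^2,\qquad E_2=\mathbb E\sum_r2^r\ln M_r .$$
We have $\mathbb Ec_u^2\le2(W_u^2+|A_u|^2/p)$ and $|A_u|\le W_u$. Hence, by (6),
$$E_1\le4\sum_u\big(W_u+|A_u|/p\big)\le56 .$$

By the choice of owners, all neighbors of $U_r$ lie in $S_r=\{v\in S:W_v\ge2^r\}$. Join two vertices of $S_r$ if they have a common neighbor in $U_r$. The degrees in this graph sum to at most $m^2|U_r|$, and $M_r$ is at most its number of acyclic orientations.

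For $K\ge1$ and $z\ge0$ we have $\ln(1+z)\le\ln K+z/K$. Taking $K=m^2/p$, Lemma 2 gives
$$\ln M_r\le|S_r|\ln K+p\,|U_r| .$$
Now $\sum_r2^r|S_r|\le2\sum_{v\in S}W_v$, which has expectation $4p$, and $\sum_r2^r|U_r|\le2$. Therefore
$$E_2\le4p\ln K+2p=O(\mu\ln(2/\mu)).\qquad\square$$

*Proof of Theorem 3.* Expanding the product gives
$$w^\ell_{uv}-w^\ell_{vu}=A^\ell_{uv}+\tfrac{h^2}2\,B_{uv}\,\big(q_{\ell(u)\ell(v)}+q_{\ell(v)\ell(u)}\big).$$
The second matrix on the right is $h^2/2$ times a convex combination of the matrices $B[\ell^{-1}(i),\ell^{-1}(j)]$, $i\ne j$. By Lemma 1(a), its seminorm is at most $h^2\mu$.

The expected total weight of $w^\ell$ is 1. So Lemma 6 gives
$$\mathbb E\,OPT(w^\ell)\le OPT(q)+\zeta,\qquad\zeta=O\big(h^2\sqrt{\mu\ln(2/\mu)}\big).$$

Pairs with equal labels have weight zero in $w^\ell$. Lifting $y$ along $\ell$ therefore gives $\mathbb E\,R(w^\ell)\ge q\cdot y$. Hence some labelling has $w^\ell\neq0$ and
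$$\frac{R(w^\ell)}{OPT(w^\ell)}\ge\frac{q\cdot y}{OPT(q)+\zeta}\ge\frac{q\cdot y}{OPT(q)}-4\zeta .$$
The last step uses $OPT(q)\ge\frac12$ and $q\cdot y\le1$. □

### 4.2 Where the Gap Is 2

To apply Theorem 3 to an arbitrary example, we need to make the example bipartite. The *double cover* of weights $q$ on $V'$ has vertex set $V'\times\{0,1\}$. It puts weight $q_{ij}/2$ on the arcs from $(i,0)$ to $(j,1)$ and from $(i,1)$ to $(j,0)$.

**Lemma 7.** *The double cover of $q$ has gain at most $3\gamma(q)$.*

*Proof.* Let $Q=q-q^T$. For positions $a,z$ on $V'$, put $\Gamma(a,z)=\sum_{i,j}Q_{ij}\operatorname{sgn}(z_j-a_i)$. Then $\Gamma(a,z)=\Gamma(z,a)$, and $|\Gamma(a,a)|\le2\|Q\|$ by (3).

Let each vertex independently take its position from $a$ or from $z$, with equal probability. Taking expectations shows that
$$\tfrac14\big(\Gamma(a,a)+\Gamma(z,z)+2\Gamma(a,z)\big)\le2\|Q\|,$$
so $\Gamma(a,z)\le6\|Q\|$. If the two layers of the cover have positions $a$ and $z$, its forward weight minus its backward weight is $\Gamma(a,z)/2$. The cover has the same total weight as $q$. □

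**Theorem 4.** *(a) Let $R$ be $F_k$ for a fixed $k$, or any stable relaxation with worst-case gap 2. For a sequence of oriented graphs $D_n$, we have $\operatorname{gap}_R(D_n)\to2$ if and only if $\mu(D_n)\to0$.*

*(b) Every oriented graph $D$ of sufficiently small margin $\mu$ satisfies*
$$2-O\!\left(\frac{\ln\ln(1/\mu)}{\ln(1/\mu)}\right)\le\operatorname{gap}_{LP_2}(D)\le2-\mu .$$

*Proof.* The upper bounds, and the "only if" in (a), follow from (4). For the "if", Theorem 3 shows that it suffices to find bipartite instances with liftable points whose ratio is arbitrarily close to 2.

For $F_k$, take the graph $H$, the tournament $T$ and the point from the proof of Theorem 2. Given $\ell:V\to V(H)$, direct the pairs with different labels as $T$ does, and the other pairs by a fixed ordering of $V$. A triple with a repeated label is never a directed triangle, so this tournament is again $\eta$-transitive. Lemma 4 supplies the required lift.

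For a stable relaxation, take weights $q$ of total 1 with $R(q)/OPT(q)\ge2-\epsilon$, where $\epsilon\le1$. Then $R(q)\ge1-\epsilon/2$ and $\gamma(q)\le\epsilon$. By stability the double cover has fractional value at least $R(q)$, and by Lemma 7 its gain is at most $3\epsilon$. This proves (a).

For (b), take an Erdős–Sachs graph of girth at least $g$ and degree $g^3$, and pass to its bipartite double cover. This has $h\le8g^{3g}$ vertices and girth at least $g$. For large $g$, Lemma 2 orients it with gain at most $1/g$, so its ratio for $LP_2$ is at least $2-4/g$. Choose
$$g=\left\lfloor\frac{\ln(1/\mu)}{100\ln\ln(1/\mu)}\right\rfloor .$$
Then $h^2\le64\mu^{-0.06}$, and the loss in Theorem 3 is less than $1/g$ when $\mu$ is small. □

For an undirected graph $G$ with at least one edge, let $\operatorname{gap}_R(G)$ be the largest gap of an orientation of $G$. Allowing weights in both directions on an edge would change nothing, because their common part contributes equally to every point.

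**Corollary 1.** *Let $d(G)$ be the maximum average degree of a subgraph of $G$, and let $R$ be as in Theorem 4(a). Then $\operatorname{gap}_R(G_n)\to2$ if and only if $d(G_n)\to\infty$. For large $d=d(G)$,*
$$2-O\!\left(\frac{\ln\ln d}{\ln d}\right)\le\operatorname{gap}_{LP_2}(G)\le2-\frac1{6\sqrt d}.$$

*Proof.* By Lemma 2, some orientation of $G$ has margin at most $3\sqrt{\ln(d+1)/d}$.

In the other direction, repeatedly delete a vertex of minimum degree. This assigns each edge to one of its ends, with at most $d$ edges per vertex. For weights of total $W$ on any orientation, put $B=w-w^T$. The Cauchy–Schwarz inequality and Lemma 1(c) give
$$W\le\sqrt d\sum_u|B_u|\le6\sqrt d\,\|B\| .$$
So every orientation has margin at least $1/(6\sqrt d)$. Now apply Theorem 4. □

Neither bound in Theorem 4(b) can be much improved. For the upper bound, take a $d$-regular graph of girth $g\ge6\sqrt d$, oriented by Lemma 2. Its margin $\mu$ tends to 0 as $d$ grows, and $\mu\ge1/g$ by the last proof. Its gap is at least $2(1-1/g)/(1+\mu)\ge2-4\mu$.

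For the lower bound, we use the theorem of Seymour [22] and Even, Naor, Schieber and Sudan [9]. On $n$ vertices it gives
$$W-OPT(w)\le\Lambda\,\big(W-LP_2(w)\big),\qquad\Lambda=O(\ln n\ln\ln n).$$
So either $OPT(w)\ge\frac34W$ or $LP_2(w)\le(1-\frac1{4\Lambda})W$. By Lemma 2 there are tournaments with $\ln n=O(\ln(1/\mu))$, and on these the gap is at most
$$2-\Omega\!\left(\frac1{\ln(1/\mu)\,\ln\ln(1/\mu)}\right).$$
The lower bound in Theorem 4(b) is thus sharp up to a factor $O((\ln\ln(1/\mu))^2)$ in the distance from 2. We have not removed this factor.
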